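# LEXICOGRAPHICALLY OPTIMAL FLOWS ON ARBITRARY SETS OF ARCS

Claude

*Autonomous unpublished manuscript*

Lexicographic optimality of a flow is considered for an arbitrary set of arcs, each having a continuous, strictly monotone criterion. In a network with $n$ nodes, $m$ arcs and capacities at most $U$, the optimal flow on these arcs is found deterministically, to within $\varepsilon$, in $m^{1+o(1)}\log(U/\varepsilon)$ arithmetic operations and comparisons of criteria. For polynomially bounded integer data and criteria of slope $\pm1$, the exact optimum is found in $nm^{1+o(1)}$ bit operations. Listing it arc by arc may take order $nm$ bits.

## 1. Introduction

Megiddo [13, Theorems 4.4 and 4.6] proves that a network with several sources and sinks carries a flow which is lexicographically optimal at the sources and at the sinks simultaneously, and he gives a recursion that determines it. That problem is now well understood. It reduces to quadratic programming over a polymatroid [6] and is solvable in $O(nm\log(n^2/m))$ time [7]. For integer data, a logarithmic number of maximum flow computations suffices [14]. However, one may also wish to spread the load evenly over the interior arcs or nodes of the network. The flow vectors on an arbitrary set of arcs lack the polymatroid structure (see [5]), and these methods do not apply.

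The algorithms known to us for arbitrary arcs ([8], [9], and [5] for integral flows) work in stages. A stage minimizes the largest remaining load, settles the arcs of the critical cuts, and requires at least one flow computation. There may be order $n$ stages (Example 6.5), so this approach takes order $nm$ time even if a maximum flow is available in linear time. Nor do we see how to apply the almost-linear algorithm for convex costs [3], since costs that imitate the lexicographic order vary over an exponential range.

In this paper, all the stages together are carried out in almost-linear time. For any set of arcs and any continuous, strictly monotone criteria, we obtain a feasible flow within $\varepsilon$ of the optimum on each of these arcs in $m^{1+o(1)}\log(U/\varepsilon)$ operations, a comparison of two criteria counting as one operation (Theorem 6.2). To our knowledge, this improves the best previous bound by a factor of $n^{1-o(1)}$. For integer data and affine criteria we also obtain the exact optimum (Theorem 6.4). When the slopes are $\pm1$ and the data are polynomially bounded, its cost is within a factor $m^{o(1)}$ of the worst-case length of the answer, written arc by arc. Finally, the optimal *integral* flow is found in $m^{1+o(1)}\log U$ operations if the bounds are integers and the criteria have no ties (Theorem 6.6). Our bounds are not strongly polynomial, they give no improvement when only terminal arcs matter, and they do not cover the integral problem with ties treated in [5].

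Our main tool is the minimum-ratio cut data structure of van den Brand et al. [1], which Li [11] and Li and Wice [12] have also used as a black box. The dual barrier method, and the observation that reducing a capacity can only reduce the barrier function, are likewise from [1]. Moving a common level and freezing the arcs that become critical is the idea of Megiddo's recursion, and scaling by proximity follows Hochbaum and Shanthikumar [10]. What we add is a rule which reads from the barrier both how far to lower a capacity and when to freeze it. Under this rule a single barrier function pays for all the stages, and their errors do not compound.

## 2. Definitions

A *network* is a connected directed graph $(N,A)$ with $n$ nodes and $m\ge2$ arcs, together with real bounds $l_e\le0\le c_e$ of absolute value at most $U$, where $U\ge2$. Parallel arcs are allowed and loops are not. A *circulation* is a vector $x\in R^A$ that is conserved at every node. A *flow* is a circulation with $l\le x\le c$.¹

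A *cycle* $C$ is a simple cycle of the underlying graph with a direction of traversal. Its forward and backward arcs form the sets $C^+$ and $C^-$. The circulation $\chi_C$ equals $1$ on $C^+$, $-1$ on $C^-$, and $0$ elsewhere.

¹ Prescribed supplies and positive lower bounds are reduced to this form by subtracting a feasible solution.

**Definition 2.1.** Let $F\subset A$. For each $e\in F$ let a continuous, strictly monotone *criterion* $\varphi_e:[l_e,c_e]\to R$ be given. Let $\theta(x)$ list the numbers $\varphi_e(x_e)$, $e\in F$, in nonincreasing order. A flow is *$F$-optimal* if it minimizes $\theta$ lexicographically over all flows.

An *operation* is an arithmetic operation, a comparison of numbers, or a comparison of two values $\varphi_e(\xi)$ and $\varphi_f(\xi')$. When bit operations are counted, the algorithms of [1] and [2], which receive only inputs of $O(\log m)$ bits, are run as usual on words of polylogarithmic length.

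**Lemma 2.2.** (i) *Let $x,x'$ be flows and suppose that $K=\{e\in F:x_e\ne x'_e\}$ is nonempty. Then $\theta(x')$ is lexicographically less than $\theta(x)$ whenever*

$$\max_{e\in K}\varphi_e(x'_e)<\max_{e\in K}\varphi_e(x_e).\tag{2.1}$$

(ii) *An $F$-optimal flow exists, and all such flows agree on $F$.*

**Proof.** (i) Let $\lambda$ be the right-hand side of (2.1). The two lists have the same entries above $\lambda$, and $\theta(x')$ has fewer entries equal to $\lambda$.

(ii) The components of $\theta$ are continuous and can be minimized successively over the compact set of flows. Suppose two $F$-optimal flows differ on $F$. On each arc of $F$ where they differ, the criterion of their midpoint is strictly below the larger of their two criteria. By (i), the midpoint is better than one of them, a contradiction. ∎

**Example 2.3.** Take a network with sources $S$ and sinks $T$ as in [13], and let $B$ exceed the sum of its capacities by one. Adjoin a node $o$, and arcs $(o,v)$ for $v\in S$ and $(v,o)$ for $v\in T$, with bounds $0$ and $B-1$. Give the sink arcs the criterion $-\xi$ and the source arcs the criterion $-\xi-B$.

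If $F$ consists of the new arcs, an $F$-optimal flow is sink-optimal and, subject to that, best at the sources. By [13, Theorem 4.4], these are precisely Megiddo's optimal flows. Now add the original arcs to $F$ with criterion $\xi-3B$. This selects, among his optimal flows, the unique one whose sorted arc loads are lexicographically least. Relative loads are expressed by criteria $\xi/c_e$, and the load of a node by splitting the node into an arc.

**Remark 2.4.** An arc with a decreasing criterion may be reversed, its bounds becoming $-c_e,-l_e$ and its criterion $\varphi_e(-\xi)$. An arc outside $F$ may be given the criterion $\xi-M$, with $M$ so large that these values lie below all values of the original criteria. The optimal flow of the resulting problem is $F$-optimal. From now on we therefore take $F=A$ and all criteria increasing, so that the optimal flow is unique.

## 3. On nearly balanced flows

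In Sections 3–5 the criteria need only be strictly increasing, with values in some totally ordered set. Continuity is used only where it is mentioned.

**Definition 3.1.** (i) A flow $x^*$ is *stable* if the following holds. Whenever $x^*-\tau\chi_C$ is a flow for some cycle $C$ and some $\tau>0$, there is an arc $a\in C^-$ such that

$$\varphi_e(x^*_e)\le\varphi_a(\xi)\qquad(e\in C^+,\ x^*_a<\xi\le c_a).\tag{3.1}$$

(ii) Let $\delta>0$. A flow $x$ is *$\delta$-balanced* if there are no cycle $C$ and arc $a\in C^-$ such that $x+\delta\chi_C$ is a flow and

$$\varphi_e(x_e+\delta)\le\varphi_a(x_a-\delta)\qquad(e\in C^+).\tag{3.2}$$

A stable flow remains stable when the bounds are narrowed, as long as it still satisfies them.

**Lemma 3.2.** *If the criteria are real and continuous, the optimal flow $x^*$ is stable.*

**Proof.** Let $C$ be as in Definition 3.1(i). Suppose that the maximum of $\varphi_e(x^*_e)$ over $C$ is attained only on $C^+$. Then $x^*-\tau\chi_C$ is better than $x^*$ for small $\tau>0$, by continuity and Lemma 2.2(i). Hence the maximum is attained at some $a\in C^-$, and this arc satisfies (3.1). ∎

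**Lemma 3.3.** *If $x^*$ is stable and $x$ is $\delta$-balanced, then $\|x-x^*\|_\infty\le m\delta$.*

**Proof.** By the flow decomposition theorem,

$$x^*-x=\sum_{i=1}^k\delta_i\chi_{C_i},\qquad k\le m,\quad\delta_i>0,\tag{3.3}$$

where every nonzero entry of $\chi_{C_i}$ has the sign of the corresponding entry of $x^*-x$. It suffices to show that $\delta_i\le\delta$ for every $i$.

Suppose $\delta_i>\delta$, and write $C=C_i$. Both $x+\delta\chi_C$ and $x^*-\delta\chi_C$ lie componentwise between $x$ and $x^*$, so both are flows. Let $a\in C^-$ satisfy (3.1). We have $x_a-\delta>x^*_a$, and $x_e+\delta<x^*_e$ for $e\in C^+$. Therefore

$$\varphi_e(x_e+\delta)\le\varphi_e(x^*_e)\le\varphi_a(x_a-\delta)\qquad(e\in C^+),\tag{3.4}$$

contrary to the assumption on $x$. ∎

## 4. On the barrier function

In this section and the next, the bounds are integers of absolute value at most $W$, where $W\le m^{O(1)}$ is a power of two. The algorithm will replace $c$ by smaller integer upper bounds $u\ge l$, which may be negative. Throughout this section, "flow" refers to the current bounds $l,u$. We assume that there is an *interior* flow, that is, one with $l_e<x_e<u_e$ on every arc.

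Let $H$ be the undirected graph on $N\cup A$ defined as follows. For each arc $e$, an edge $e^-$ joins $e$ to its tail $v$, and an edge $e^+$ joins $e$ to its head $v'$. Thus $H$ is connected and has $2m$ edges, which we index by $j$. For a vector $y$ on the nodes of $H$, define $s=Dy$ by

$$s_{e^-}=y_e-y_v,\qquad s_{e^+}=y_e-y_{v'}.\tag{4.1}$$

The *slack vector* $p$ of a circulation $x$ is given by

$$p_{e^-}=x_e-l_e,\qquad p_{e^+}=u_e-x_e.\tag{4.2}$$

Let $h$ be the slack vector of the zero circulation. A vector $p$ is the slack vector of some circulation if and only if

$$D^{\top}p=D^{\top}h.\tag{4.3}$$

Indeed, the equation at a node $e\in A$ says that $p$ has the form (4.2), and the equations at the nodes of $N$ then express conservation. In particular, $p^\top s=h^\top s$ for every such $p$.

For $y$ with $s>0$, define

$$\Psi=h^\top s+\sum_j\Big(\frac1{Ws_j}-\ln s_j\Big),\qquad\rho(t)=\frac1t+\frac1{Wt^2}.\tag{4.4}$$

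The gradient of $\Psi$ with respect to $y$ is $D^\top(h-\rho(s))$, where $\rho$ is applied componentwise. We start with $y=1/W$ on $A$ and $y=0$ on $N$. At this point

$$\Psi\le\Psi_0:=2m(2+\ln W).\tag{4.5}$$

**Lemma 4.1.** *If $s>0$ and $\Psi\le\Psi_0$, then $\Psi\ge-2m\ln(4m)$, and $m^{-O(1)}\le s_j\le m^{O(1)}$ for every $j$.*

**Proof.** The polytope of flows has integral vertices and contains an interior flow. Hence for each $j$ some vertex has $p_j\ge1$. The average of these $2m$ vertices has all its slacks at least $1/(2m)$. Using this flow and the inequality $\ln t\le t/(4m)+\ln(4m)$, we obtain

$$\Psi\ge\sum_j\Big(\frac{s_j}{4m}+\frac1{Ws_j}\Big)-2m\ln(4m).\tag{4.6}$$

Both assertions follow. ∎

The algorithm keeps positive weights $r_j$ that approximate $\rho(s_j)$, together with the vector

$$g=D^\top(h-r),\tag{4.7}$$

whose entries sum to zero. For a set $X$ of nodes of $H$, let $\partial X$ be the set of edges with exactly one end in $X$. We write $g(X)$ and $r(\partial X)$ for the corresponding sums.

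**Definition 4.2.** The pair $(y,r)$ is *centered* if $s>0$, if $|r_j-\rho(s_j)|\le r_j/32$ for every $j$, and if $g(X)\ge-r(\partial X)/8$ for every $X$.

**Lemma 4.3.** *Let $(y,r)$ be centered. Then*

(i) *there is a flow $z$, called central, whose slack vector $p$ satisfies $\frac78r\le p\le\frac98r$;*

(ii) *$r_js_j\ge32/33$ for every $j$;*

(iii) *the slack vector $p'$ of every flow satisfies $p'_j\le8mr_j$ for every $j$.*

**Proof.** (i) Taking complements gives $|g(X)|\le r(\partial X)/8$ for all $X$. By the supply–demand theorem [4, Chapter II], there is a vector $\zeta$ with $D^\top\zeta=g$ and $|\zeta_j|\le r_j/8$. The vector $p=r+\zeta$ is positive and satisfies (4.3).

(ii) We have $1/s_j\le\rho(s_j)\le\frac{33}{32}r_j$.

(iii) Since $p_j\le2W$, we have $\rho(s_j)\le\frac{33}{32}\cdot\frac87\cdot2W<3W$. With $t=1/(Ws_j)$ this reads $t+t^2<3$. Hence $s_j\rho(s_j)=1+t<3$, and

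$$p_js_j\le\tfrac98\cdot\tfrac{32}{31}\cdot3<\tfrac72.\tag{4.8}$$

It follows that $p'_js_j\le p'^\top s=p^\top s<7m$. Now apply (ii). ∎

Centering uses the following result. It is Definition 5.2 and Theorem 5.4 of [1], rescaled as in [11, Definition 7 and Theorem 8].

**Theorem 4.4** (van den Brand et al.). *There are a number $\alpha=m^{o(1)}$, $\alpha\ge1$, and a deterministic data structure with the following properties. It holds an undirected graph of size $O(m)$ with edge weights $r$ between $m^{-O(1)}$ and $m^{O(1)}$, a polynomially bounded node vector $g$ with sum zero, a node vector $y$, and a threshold $0<\Delta<1$.*

(i) *One may insert or delete an edge, transfer an amount from one entry of $g$ to another, or read an entry of $y$.*

(ii) *It maintains numbers $\gamma\le0$ and $\mu>0$ and an implicit node set $X$ such that*

$$g(X)=\gamma,\qquad r(\partial X)\le\mu,\qquad\frac\gamma\mu\le\frac1\alpha\min_{\partial Y\ne\emptyset}\frac{g(Y)}{r(\partial Y)}.\tag{4.9}$$

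(iii) *A shift by $\eta$, where $0<\eta\le1/\mu$, adds $\eta$ to $y$ on $X$ and reports a set of edges. This set includes every edge $j=\{v,v'\}$ for which $r_j(y_v-y_{v'})$ has changed by at least $\Delta$ since $j$ was inserted or last reported.*

(iv) *Any $k$ shifts report at most $km^{o(1)}/\Delta$ edges altogether. The total time is $m^{o(1)}$ times the sum of $m$, the number of requests, and the number of reported edges.*

Fix $q=1/(8\alpha)$ and $\Delta=q/32$. To *refresh* an edge $j$ means to read $s_j$, choose a short binary fraction $r_j$ with $|r_j-\rho(s_j)|\le\Delta r_j$, reinsert the edge with this weight, and restore (4.7). This takes $O(1)$ requests. Initially $r_j=\rho(1/W)=2W$ for all $j$.

The *centering procedure* repeats the following as long as $\gamma/\mu\le-q$: shift by the power of two $\eta$ with $\Delta/2<\eta\mu\le\Delta$, and refresh all reported edges.

**Lemma 4.5.** *Every shift keeps $s$ positive and reduces $\Psi$ by at least $q^2/100$. When the procedure stops, $(y,r)$ is centered.*

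**Proof.** Let $\bar s_j$ be the value of $s_j$ when $r_j$ was last set. Then $r_j\bar s_j\ge1/(1+\Delta)$, and before each shift $r_j|s_j-\bar s_j|<\Delta$. Regard a shift as a continuous motion. It affects only the edges $j\in\partial X$, and for these $r_j\eta\le\mu\eta\le\Delta$. Throughout the motion, therefore,

$$s_j=(1+\tau_j)\bar s_j,\qquad|\tau_j|\le2\Delta(1+\Delta)<\tfrac1{10}.\tag{4.10}$$

In particular $s_j>0$. The ratio $\rho(s_j)/\rho(\bar s_j)$ lies between $(1+\tau_j)^{-1}$ and $(1+\tau_j)^{-2}$, so it differs from $1$ by at most $3|\tau_j|$. Consequently, at all times,

$$|\rho(s_j)-r_j|\le\big(\Delta+6\Delta(1+\Delta)^2\big)r_j\le8\Delta r_j=\tfrac q4r_j\le\tfrac1{32}r_j.\tag{4.11}$$

Along the motion, the derivative of $\Psi$ is thus at most

$$g(X)+\tfrac q4r(\partial X)\le-\tfrac34q\mu.\tag{4.12}$$

The decrease of $\Psi$ is at least $\frac34q\mu\eta\ge\frac38q\Delta>q^2/100$.

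When the procedure stops, (4.9) shows that the minimum ratio exceeds $-\alpha q=-1/8$. Together with (4.11), this means that $(y,r)$ is centered. ∎

As long as $\Psi\le\Psi_0$, Lemma 4.1 keeps $r$ and $g$ in the range required by Theorem 4.4. At a shift we have $\min_jr_j\le\mu\le|\gamma|/q$, so $\eta$ also lies between $m^{-O(1)}$ and $m^{O(1)}$. All the numbers supplied to the data structure therefore have $O(\log m)$ bits.

## 5. Lowering the capacities

Assume for the moment that the bounds $l,c$ admit an interior flow.

**Algorithm 5.1.** Put $u=c$, declare every arc *live*, and initialize $y$ and $r$ as in Section 4.

*Step 1.* Run the centering procedure.

*Step 2.* *Freeze* every live arc $e$ with $r_{e^+}<2$. A frozen arc never becomes live again, but its edges remain in $H$. If no live arc is left, go to Step 4.

*Step 3.* For each live arc put

$$u'_e=u_e-\lfloor r_{e^+}/2\rfloor.\tag{5.1}$$

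Choose a live arc $e$ for which $\varphi_e(u'_e)$ is largest, and call this value the *level* of the step. Replace $u_e$ by $u'_e$ for this arc alone, update $h$ and $g$, and return to Step 1.

*Step 4.* Output any integral circulation $x$ with $l\le x\le u$.

The levels need not form a monotone sequence. What matters is the following property.

**Lemma 5.2.** *Consider an execution of Step 3 with level $\lambda$, and let $z$ be a central flow just before it. Then $z$ is interior after the step, and $\varphi_b(z_b)\le\lambda$ for every live arc $b$. The step reduces $\Psi$ by more than $1/5$.*

**Proof.** By Lemma 4.3(i), $z$ is interior before the step. For every live arc $b$,

$$u_b-z_b\ge\tfrac78r_{b^+}>\lfloor r_{b^+}/2\rfloor,\tag{5.2}$$

so that $l_b<z_b<u'_b$. This proves the first two assertions, and shows that the criteria are evaluated within their domains. The chosen arc has $r_{e^+}\ge2$. By Lemma 4.3(ii), $\Psi$ falls by

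$$\lfloor r_{e^+}/2\rfloor\,s_{e^+}\ge\tfrac14r_{e^+}s_{e^+}>\tfrac15.\tag{5.3}$$

∎

**Lemma 5.3.** *Algorithm 5.1 ends after $m^{1+o(1)}$ operations.*

**Proof.** By Lemma 5.2 an interior flow always exists, so Section 4 applies throughout. Both shifts and executions of Step 3 reduce $\Psi$, and nothing increases it. By (4.5) and Lemma 4.1, its total decrease is $O(m\log m)$. Hence Step 3 is executed $O(m\log m)$ times, and there are $O(q^{-2}m\log m)=m^{1+o(1)}$ shifts. By Theorem 4.4(iv), the number of refreshes and the time spent in the data structure are $m^{1+o(1)}$.

Keep the live arcs in a heap with keys $\varphi_e(u'_e)$. After each execution of Step 1 other than the first, the freezing test and the key need to be recomputed only for the arc last lowered and for the arcs with a refreshed edge. Finally, Step 4 is one maximum flow problem with polynomially bounded integer capacities, which is solved deterministically in $m^{1+o(1)}$ time [2]. ∎

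**Lemma 5.4.** *The output $x$ is $16m$-balanced with respect to the original bounds $l,c$.*

**Proof.** Put $\delta=16m$. Suppose that $x'=x+\delta\chi_C$ satisfies $l\le x'\le c$, and that $a\in C^-$ satisfies

$$\varphi_e(x'_e)\le\varphi_a(x'_a)\qquad(e\in C^+).\tag{5.4}$$

Let $u^\circ$ be the vector of upper bounds at the moment when $a$ is frozen. Bounds only decrease, so $x\le u^\circ$. At that moment $r_{a^+}<2$. By Lemma 4.3(iii), every circulation $w$ with $l\le w\le u^\circ$ satisfies

$$w_a>u^\circ_a-\delta\ge x_a-\delta=x'_a.\tag{5.5}$$

In particular, $x'\le u^\circ$ is false. Hence $u^\circ_e<x'_e\le c_e$ for some arc $e$, which necessarily belongs to $C^+$. This arc was lowered to $u^\circ_e$ before $a$ was frozen, at the level

$$\varphi_e(u^\circ_e)<\varphi_e(x'_e)\le\varphi_a(x'_a).\tag{5.6}$$

Among all executions of Step 3 before $a$ is frozen, choose one with the least level $\lambda$. Then $\lambda<\varphi_a(x'_a)$. Let $z$ be the flow of Lemma 5.2 for this execution.

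Consider any later execution that still precedes the freezing of $a$. It lowers an arc $b$ that was live at the chosen execution, and the new bound satisfies $\varphi_b(u_b)\ge\lambda\ge\varphi_b(z_b)$. Thus $z_b\le u_b$, and we conclude that $l\le z\le u^\circ$.

The arc $a$ was also live at the chosen execution. Hence $\varphi_a(z_a)\le\lambda<\varphi_a(x'_a)$, that is, $z_a<x'_a$. This contradicts (5.5). ∎

**Theorem 5.5.** *If the bounds $l\le0\le c$ are polynomially bounded integers and the criteria are strictly increasing, then an integral $16m$-balanced flow can be found in $m^{1+o(1)}$ operations.*

**Proof.** It remains to remove the assumption of an interior flow. Form the residual graph of the zero flow. It contains each arc with $c_e>0$ in its own direction, and each arc with $l_e<0$ in the opposite direction. Delete from the network the arcs with $l_e=c_e=0$, and the arcs whose ends lie in different strong components of the residual graph.

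Every flow decomposes into directed cycles of the residual graph, so it vanishes on the deleted arcs. In particular, the cycles in Definition 3.1(ii) avoid these arcs.

If a remaining arc has a bound equal to zero, then a directed residual cycle through that arc gives a flow that is strictly away from this bound. The zero flow is strictly away from every nonzero bound. The average of all these flows is interior.

Restore connectivity by identifying one node from each component. Add pendant arcs, with bounds $\pm1$ and any increasing criteria, until there are $m$ arcs again. Neither change creates a cycle. Now apply Lemmas 5.3 and 5.4. ∎

## 6. Optimal flows

We return to arbitrary real bounds.

**Lemma 6.1.** *Let the criteria be strictly increasing, let $x^*$ be a stable flow, and let $0<\varepsilon\le1$. A flow $x$ with $\|x-x^*\|_\infty\le\varepsilon$ can be found in $O(\log(mU/\varepsilon))$ rounds of $m^{1+o(1)}$ operations each.*

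**Proof.** Let $W$ be the least power of two with $W\ge32m^2$. We maintain a flow $x$ and a power of two $\sigma$ such that

$$\|x-x^*\|_\infty\le\sigma W.\tag{6.1}$$

Initially $x=0$, and $\sigma$ is the least power of two with $\sigma\ge U$. In each round, apply Theorem 5.5 to the criteria $\xi\mapsto\varphi_e(x_e+\sigma\xi)$ and the bounds

$$l'_e=\max\Big\{-W,\Big\lceil\frac{l_e-x_e}\sigma\Big\rceil\Big\},\qquad c'_e=\min\Big\{W,\Big\lfloor\frac{c_e-x_e}\sigma\Big\rfloor\Big\}.\tag{6.2}$$

These bounds can be computed by binary search. Let $d$ be the resulting integral flow.

For every cycle $C$, the vector $d+16m\chi_C$ is integral. It therefore satisfies the bounds (6.2) if and only if it satisfies them without the rounding. Hence $x+\sigma d$ is a $16m\sigma$-balanced flow for the bounds

$$\max\{l_e,\,x_e-\sigma W\},\qquad\min\{c_e,\,x_e+\sigma W\}.\tag{6.3}$$

By (6.1), $x^*$ satisfies these bounds, so it is stable for them. The proof of Lemma 3.3 does not require the bounds to contain zero, and it gives

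$$\|x+\sigma d-x^*\|_\infty\le16m^2\sigma\le\tfrac12\sigma W.\tag{6.4}$$

Replace $x$ by $x+\sigma d$ and $\sigma$ by $\sigma/2$, which preserves (6.1). Stop when $\sigma W\le\varepsilon$. ∎

**Theorem 6.2.** *Let $F$ be any set of arcs, with continuous, strictly monotone criteria, and let $0<\varepsilon\le1$. A flow that differs from every $F$-optimal flow by at most $\varepsilon$ on each arc of $F$ can be found deterministically in*

$$m^{1+o(1)}\log(U/\varepsilon)\tag{6.5}$$

*operations.*

**Proof.** Combine Lemma 2.2(ii), Remark 2.4, Lemma 3.2 and Lemma 6.1. ∎

We next compute the optimum exactly. Suppose that the bounds are integers and that

$$\varphi_e(\xi)=(\xi+b_e)/w_e\qquad(e\in F),\tag{6.6}$$

where $b_e$ and $w_e\ne0$ are integers of absolute value at most $U$. Remark 2.4, with $M=3U+1$ rounded up to an integer, preserves this form and makes every $w_e$ positive. Let $\omega=\max_ew_e$.

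**Lemma 6.3.** *Under these conditions, the entries of the optimal flow $x^*$ are rational and have a common denominator not exceeding $(2m\omega)^n$.*

**Proof.** Partition the arcs that lie strictly between their bounds into classes $K_1,\dots,K_k$, according to the value $\lambda_i$ of the criterion. Thus $x^*_e=w_e\lambda_i-b_e$ on $K_i$, and $x^*$ is integral on all other arcs. Conservation is a linear system $P\lambda=\beta$ with $n$ rows and integer data. The $i$-th column of $P$ is the net inflow of the vector that equals $w$ on $K_i$ and zero elsewhere. Its $\ell_1$-norm is at most $2m\omega$.

Suppose $P\nu=0$ with $\nu\ne0$. Replacing $\lambda$ by $\lambda\pm\tau\nu$ gives two flows when $\tau>0$ is small. One of them lowers the highest class with $\nu_i\ne0$, and is better than $x^*$ by Lemma 2.2(i). Hence $P$ has rank $k\le n$. Apply Cramer's rule and Hadamard's inequality to a nonsingular $k\times k$ submatrix. ∎

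**Theorem 6.4.** *Let the bounds be integers and let the criteria have the form (6.6).*

(i) *An exact $F$-optimal flow can be found in $nm^{1+o(1)}\log U$ operations, integer division included.*

(ii) *If every $w_e$ is $\pm1$, it can be found in $m^{1+o(1)}(n+\log^2U)$ bit operations.*

**Proof.** (i) Put $Q=(2m\omega)^n$ and apply Lemma 6.1 with $\varepsilon=1/(4Q^2)$. This takes $O(\log U+n\log(m\omega))$ rounds. By Lemma 6.3, $x^*_e$ is the only fraction with denominator at most $Q$ within $\varepsilon$ of $x_e$. It is recovered from the continued fraction expansion of $x_e$ in $O(\log Q)$ divisions.

(ii) Now $\omega=1$, and there are $O(\log U+n\log m)$ rounds. The $O(\log U)$ rounds with $\sigma>1$ need only additions, comparisons and binary shifts of integers with $O(\log(mU))$ bits, besides arithmetic on short words. They cost $m^{1+o(1)}\log^2U$ bit operations altogether. We show that each later round costs $m^{1+o(1)}$ bit operations.

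Once $\sigma\le1$, a round depends on $x$ only through the integers

$$\frac{c_e-x_e}\sigma,\qquad\frac{x_e-l_e}\sigma,\qquad\frac{(x_e+b_e)-(x_f+b_f)}\sigma.\tag{6.7}$$

Let $t$ be one of them. If $|t|>4W$, only its sign is needed, since all bounds and arguments in the round have absolute value at most $W$. The round replaces $t$ by $2(t+t')$, where $|t'|\le2W$. Thus, once $|t|>4W$, this remains true and the sign of $t$ never changes.

Accordingly, we store integers of the first two kinds only while they are at most $4W$. For the third kind, we keep the arcs sorted by $(x_e+b_e)/\sigma$ and divided into blocks. A block is split wherever two consecutive values differ by more than $4W$. The order between different blocks is permanent. For each arc we store its difference from the lowest arc in its block, which is at most $4mW$. All this information consists of $O(m)$ numbers of $O(\log m)$ bits, and after a round it is updated by sorting within the blocks.

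The increments $\sigma d$ are recorded, and are added only at the end, from the least significant upward. For each arc, this summation and the recovery of the fraction [15] take time nearly linear in $n\log m+\log U$. ∎

In particular, for polynomially bounded integer capacities, the flow selected in Example 2.3 is found exactly in $nm^{1+o(1)}$ bit operations. That flow is optimal at the sources and the sinks and, subject to this, on all the arcs. The next example shows that the bound in (ii) is nearly attained by the length of the output.

**Example 6.5.** Let $k\ge\kappa\ge2$. Take a directed path $v_0,\dots,v_k$, a node $t$, and arcs $(v_i,t)$ for $i<k$. Join $v_k$ to $\kappa$ new nodes, each of these to each of $\kappa$ further nodes, and each of the latter to $t$. All these arcs have bounds $0,1$ and criterion $\xi$. Add the arc $(t,v_0)$ with bounds $0,1$ and criterion $3-\xi$. Its criterion exceeds all the others, so it carries one unit at the optimum.

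For $i<k$, the two arcs leaving $v_i$ carry equal amounts. Indeed, no arc on a path from $v_{i+1}$ to $t$ carries more than $(v_i,v_{i+1})$ does. If the amounts were unequal, moving a little flow from the heavier route to the lighter one would improve $\theta$, by Lemma 2.2(i). Hence each of the two arcs carries $2^{-i-1}$. By uniqueness and symmetry, each of the $\kappa^2$ middle arcs carries $2^{-k}\kappa^{-2}$.

Here $n=\Theta(k)$ and $m=\Theta(k+\kappa^2)$. There are $\Omega(n)$ distinct loads, and listing the flow arc by arc as fractions takes $\Omega(k^2+k\kappa^2)=\Omega(nm)$ bits. Thus, for polynomially bounded $U$ and this form of output, Theorem 6.4(ii) is best possible up to the factor $m^{o(1)}$.

The same algorithm also handles integral flows when there are no ties.

**Theorem 6.6.** *Let the bounds be integers and let the criteria on $F$ be strictly monotone. Suppose that the values $\varphi_e(i)$, for $e\in F$ and integers $i\in[l_e,c_e]$, are pairwise distinct. Then a flow that minimizes $\theta$ lexicographically among the integral flows can be found in $m^{1+o(1)}\log U$ operations.*

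**Proof.** Apply Remark 2.4, choosing slightly different constants $M$ for the arcs outside $F$ so that all values remain distinct. Let $x^*$ be the best integral flow. Define

$$\psi_e(\xi)=\big(\varphi_e(\lceil\xi\rceil),\,\xi\big),\tag{6.8}$$

where pairs are ordered lexicographically. These criteria are strictly increasing. We claim that $x^*$ is stable for them.

Suppose $x^*-\tau\chi_C$ is a flow for some $\tau>0$. By integrality, so is $x^*-\chi_C$. If $C^+$ is empty, (3.1) is vacuous. Otherwise let $\lambda=\max_{e\in C^+}\varphi_e(x^*_e)$. If $\varphi_a(x^*_a+1)<\lambda$ for every $a\in C^-$, then $x^*-\chi_C$ is better than $x^*$ by Lemma 2.2(i). Hence, the values being distinct, some $a\in C^-$ has $\varphi_a(x^*_a+1)>\lambda$. It follows that $\psi_a(\xi)>\psi_e(x^*_e)$ for all $\xi\in(x^*_a,c_a]$ and all $e\in C^+$, which proves the claim.

Apply Lemma 6.1 to the criteria $\psi_e$ with $\varepsilon=1/4$, and round each entry to the nearest integer. ∎
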